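# Separating a Lasting Outlier from a Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a moving average of $n$ samples crosses a threshold by chance, its window resembles the information projection of the pre-change distribution. We ask what a false alarm looks like when it lasts, so that every window in a stretch of $N$ samples is above the threshold, and how well it can then be told from a change. An outlier that lasts a fractional number of windows is a square wave whose period is the window length. It can be separated with exponentially small error from every change, including a change to the projection itself. An outlier of a mean that lasts exactly $r$ windows can be separated only with error $n^{-r^2/2+o(1)}$. For longer outliers we find a transition at $N\asymp n^{4/3}$. We determine the probability of the outlier and the optimal error exponent below, throughout and above this transition. They are governed by one convex variational problem, which depends on the model only through a relative entropy variance.

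## I. Introduction

An alarm that stays on for a long time can still be false. Sargun and Koksal [1] proposed to recognize false alarms by their shape. By the conditional limit theorem [2], a window that crosses a threshold by chance has an empirical distribution close to the information projection (I-projection) $f^*$ of the pre-change distribution. Their information projection test (IPT) dismisses such windows as outliers.

The motivation in [1] is long-term deviations in market and climate records, but the template $f^*$ describes a single window. We ask what happens when a whole run of overlapping windows is above the threshold. One might expect the data to look i.i.d. $f^*$ for a longer time, which would make a change to $f^*$ very hard to recognize. We show that the outlier instead carries a signature of the window that was used to find it.

For one window, the sharp probability is due to Bahadur and Ranga Rao [3]. Chakrabarty and Samorodnitsky [4] describe the typical cluster of exceedances around one large deviation, which has bounded size. For Gaussian processes, the leading exponent for staying above a high level on a fixed interval solves a minimum energy problem [5]. Our first and simplest exponent is a finite-alphabet counterpart of that principle. Shepp [6] and Naus [7] represented moving sums by non-intersecting paths and obtained determinantal formulas for Brownian and Bernoulli data. Infinite-horizon rates have been studied by numerical approximation [8] and, for a fixed window, by transfer matrices [9]. We know of no earlier work on testing a lasting outlier against a change, or on the transition in its duration.

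We use the path representation of [6], [7], the theory of ordered random walks [12], [13], and Mogul'skii's method for confining a walk to a tube [14]. The integrand of our variational problem is the Lagrangian form of Matytsin's action for non-colliding Brownian motions [10], [11]. Our walks have no determinantal structure, so we derive the variational principle directly.

The paper makes the following contributions.

- We find the shape of an outlier that spans a fractional number of windows, and its optimal separation exponent.
- We show that separation is only polynomial at a whole number of windows, and we find the power.
- In our main result, we solve the problem at the critical duration $N\asymp n^{4/3}$ for every finite alphabet and smooth convex alarm region. We also give closed forms on both sides of it.
- We give a simple test that attains the optimal exponent in each case.

## II. Model and Problem Statement

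Let $\mathcal A$ be an alphabet of $m\ge2$ letters, let $\mathcal P$ be its probability simplex, and let the pre-change distribution $f_0$ have full support. Under $P_f$ the samples $X_1,X_2,\dots$ are i.i.d. $f$. We write $\hat f_{X_i^j}$ for the empirical distribution, or type, of $X_i^j$, and put $\hat f=\hat f_{X_1^N}$. Relative entropy in nats is $I(\cdot\|\cdot)$, and $\langle f,\phi\rangle=\sum_a f(a)\phi(a)$.

Let $q$ be continuous and quasiconcave, with $q(f_0)<c^S<\max q$. The alarm region $\Gamma=\{q\ge c^S\}$ is closed and convex with nonempty interior. The I-projection $f^*$ of $f_0$ on $\Gamma$ therefore has full support. Write $P_0=P_{f_0}$, $P_*=P_{f^*}$ and
$$I^*=I(f^*\|f_0),\qquad \ell=\log\frac{f^*}{f_0}-I^*,\qquad V=\langle f^*,\ell^2\rangle>0 .$$
The Pythagorean inequality says that $\langle f,\ell\rangle\ge0$ on $\Gamma$. For affine $q$, this inequality defines $\Gamma$.

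We call $\Gamma$ *smooth* if it has only one supporting hyperplane at $f^*$ within the affine hull of $\mathcal P$. This holds if $q$ is $C^1$ near $f^*$ with nonzero gradient along the simplex.

An *episode* of length $N\ge n$ is the event
$$A=\big\{\hat f_{X_{k+1}^{k+n}}\in\Gamma\ \text{ for all }0\le k\le N-n\big\}.$$
A *lasting outlier* has law $P_{\rm out}=P_0(\cdot\mid A)$. A *change* has law $P_f$ for an unknown $f\in\Gamma$; in particular, $f=f^*$ is allowed. A test is a set $B\subset A$ of episodes to be dismissed. For fixed $\epsilon\in(0,1)$, we seek
$$\beta=\min_{B\subset A}\ \sup_{f\in\Gamma}P_f(B)\qquad\text{subject to}\qquad P_{\rm out}(B)\ge1-\epsilon. \tag{1}$$

Put $Y_i=\ell(X_i)$, $T_k=\sum_{i\le k}Y_i$ and $W_k=T_{k+n}-T_k$. On $A$, all the window sums $W_k$ are nonnegative. Define
$$Z_f(\lambda)=E_f\big[e^{-\lambda T_N};A\big],\qquad Z=Z_{f^*}(1)=e^{NI^*}P_0(A). \tag{2}$$
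Thus $Z$ is the correction to the Sanov estimate $e^{-NI^*}$. All limits are taken as $n\to\infty$ with $N=N(n)$, and we write
$$r=\lfloor N/n\rfloor,\qquad \alpha_n=N/n-r,\qquad s=Nn^{-2/3},\qquad \tau_n=Nn^{-4/3}.$$
Note that $n^2/N=s/\tau_n^2$.

## III. Motivation

Two effects distinguish a lasting outlier from an i.i.d. sample.

The first comes from the ends of the episode. Cut $X_1^N$ into $2r+1$ consecutive blocks whose lengths alternate between $\alpha_n n$ and $(1-\alpha_n)n$. Any two adjacent blocks form a window. Give these $2r$ windows the weights
$$r,\ 1,\ r-1,\ 2,\ \dots,\ 1,\ r .$$
Every odd block receives total weight $r$, and every even block receives $r+1$. Let $\bar g$ and $\bar h$ be the average types of the odd and the even blocks. By convexity,
$$\alpha_n\bar g+(1-\alpha_n)\bar h\in\Gamma\qquad\text{on }A. \tag{3}$$
There are $r+1$ odd blocks to pay for and only $r$ even ones. It is therefore cheaper to deviate less on the odd blocks and more on the even ones.

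For example, let a fair coin keep its moving frequency of heads above $0.825$ for one and a half windows. Theorem 1 below shows that the three half-windows have frequencies close to $0.75$, $0.9$ and $0.75$. The overall frequency is $0.8$, which is below the threshold.

The second effect is confinement. Write the samples in rows of length $n$. The inequalities $W_k\ge0$ say that the paths $t\mapsto T_{jn+t}$ of successive rows do not cross, while the factor $e^{-T_N}$ in (2) presses them together. Heuristically, a spacing of $dn^{1/3}$ costs $(d+\pi^2V/(6d^2))\,n^{1/3}$ per row. This suggests the constant $\kappa$ defined by
$$\min_{d>0}\Big(wd+\frac{\pi^2V}{6d^2}\Big)=\kappa w^{2/3},\qquad \kappa=\tfrac12(9\pi^2V)^{1/3}. \tag{4}$$
The first effect gains order $n^2/N$ in log-probability, and the second costs order $s$. They balance at $N\asymp n^{4/3}$.

## IV. Episode Test

The test has a small tolerance $\eta>0$. Given an episode, it proceeds as follows.

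1. If $r$ is bounded and the number of windows is fractional, find the pair $(g,h)$ of Theorem 1. Dismiss the episode if every odd block has type within $\eta$ of $g$ and every even block has type within $\eta$ of $h$.
2. If $r$ is bounded and $N=rn$, dismiss it if $T_N<1/\eta$ and $\|\hat f-f^*\|_1\le n^{-1/2+\eta}$.
3. If $r\to\infty$, take $\omega$ and $\bar t$ from Theorem 3 or 4, and dismiss it if
$$N I(\hat f\|f_0)\le NI^*+(\bar t+\eta)\,\omega. \tag{5}$$

Step 3 uses Hoeffding's statistic [15], with a threshold that accounts for the duration. In each theorem below, the test attains the optimal exponent as $\eta\downarrow0$.

## V. Performance Guarantees

### A. Episodes of a Few Windows

For $r\ge1$ and $\alpha\in(0,1)$, define
$$J(g,h;f)=(r+1)\alpha\, I(g\|f)+r(1-\alpha)\,I(h\|f).$$

**Theorem 1.** *Let $r$ be fixed and $\alpha_n\to\alpha\in(0,1)$. There is a unique pair $(g,h)$ that minimizes $J(g,h;f_0)$ subject to $\alpha g+(1-\alpha)h\in\Gamma$, and $g\ne h$. Under $P_{\rm out}$, the type of every odd block tends to $g$ and that of every even block tends to $h$, in probability. Moreover,*
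$$-\frac1n\log P_0(A)\to J(g,h;f_0)<(r+\alpha)I^*,\qquad -\frac1n\log\beta\to\min_{f\in\Gamma}J(g,h;f)>0 .$$

At a whole number of windows there is no square wave, and the exponential separation is lost.

**Theorem 2.** *Let $q$ be affine and $N=rn$ with $r$ fixed. Then*
$$P_0(A)\asymp n^{-r^2/2}e^{-NI^*},\qquad \beta=n^{-r^2/2+o(1)} .$$

### B. Episodes of Many Windows

Below the critical duration, the square wave dominates.

**Theorem 3.** *Let $\Gamma$ be smooth, $r\to\infty$, $\tau_n\to0$ and $\alpha_n\to\alpha\in(0,1)$. Then*
$$\log Z\sim\log\frac1\beta\sim\omega:=\frac{V\alpha(1-\alpha)\,n^2}{2N},$$
*and $T_N/\omega\to\bar t=-2$ in $P_{\rm out}$-probability.*

At the critical duration the two effects interact. We describe an episode by a profile $T_k\approx s\,x(k/N,k/n)$. Its first argument is the position in the episode, and its second is the phase in the window. Let $\mathbb T=\mathbb R/\mathbb Z$ and define
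$$\Psi(\tau,\alpha)=\inf_x\left\{\int_0^1\!\!\int_{\mathbb T}\Big(\frac{\tau^2x_t^2}{2V}+\frac{\pi^2V}{6x_y^2}\Big)dt\,dy+x(1,\alpha)-x(0,0)\right\}. \tag{6}$$
The infimum is over $C^2$ functions $x(y,t)$ on $[0,1]\times\mathbb T$ with $x_y>0$. By mollification, it is unchanged if we allow Lipschitz functions with $\operatorname{ess\,inf}x_y>0$.

**Theorem 4.** *Let $\Gamma$ be smooth and put $\omega=s$.*

*(a) Suppose $\tau_n\to\tau\in(0,\infty)$ and $\alpha_n\to\alpha\in[0,1]$. Then $\Psi$ is differentiable in $\tau$, and*
$$-\log P_0(A)=NI^*+\big(\Psi(\tau,\alpha)+o(1)\big)s,\qquad \frac1s\log\frac1\beta\to\frac{\Psi+2\tau\,\partial_\tau\Psi}{3}>0 .$$
*In $P_{\rm out}$-probability, $T_N/s\to\bar t=\frac23(\Psi-\tau\,\partial_\tau\Psi)$.*

*(b) If $\tau_n\to\infty$, the same statements hold with $\Psi$ replaced by the constant $\kappa$. In particular,*
$$\log\frac1\beta\sim\frac{(9\pi^2V)^{1/3}}{6}\,Nn^{-2/3}.$$

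*(c) The function $\Psi$ satisfies*
$$0\le\Psi(\tau,\alpha)+\frac{V\alpha(1-\alpha)}{2\tau^2}\le\kappa,\qquad \lim_{\tau\to\infty}\Psi(\tau,\alpha)=\kappa .$$

By (c), $\Psi$ changes sign when $0<\alpha<1$. Shorter outliers are more likely than the Sanov estimate predicts, and longer ones are less likely.

In Theorems 3 and 4, the change to $f^*$ is least favorable. It sustains the alarm easily, since $\log P_*(A)=o(s)$ (Appendix B-E). The exponents are therefore due to the test, and not to the rarity of episodes under that change.

## VI. Comparison to the Information Projection Test

Consider Theorem 1 for a change in mean, so that $q$ is affine. The Lagrange conditions give
$$g\propto f_0e^{r\lambda\ell},\qquad h\propto f_0e^{(r+1)\lambda\ell}$$
for some $\lambda>0$. The type of the first window tends to $\bar f=\alpha g+(1-\alpha)h$. Now $\log(\bar f/f_0)$ is a strictly convex function of $\ell$, whereas $\log(f^*/f_0)$ is affine in $\ell$. Hence $\bar f\ne f^*$ whenever $\ell$ takes at least three values.

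IPT declares a change when a window in $\Gamma$ has divergence at least $c^D$ from $f^*$. If $0<c^D<I(\bar f\|f^*)$, it therefore calls this lasting outlier a change, with probability tending to one. It also misses a true change to $f^*$ over these $N$ samples, with probability tending to one. The episode test classifies both correctly. This does not contradict the fixed-window bounds of [1], which are unconditional and keep the post-change class away from the threshold.

## VII. Conclusion

The shape of an outlier depends on how long it lasts, and this dependence separates it even from a change to the I-projection. We have found the optimal error exponent for a bounded number of windows, at the critical duration $n^{4/3}$, and on both sides of that duration.

Some cases remain open. Below the critical duration, we have not treated $\alpha_n$ tending to $0$ or $1$, except in Theorem 2. Theorems 3 and 4 exclude regions with a corner at $f^*$. We have also not evaluated (6) in closed form.

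## Appendix A. Inequalities and Auxiliary Results

We use the method of types [16], Hoeffding's inequalities and Donsker's theorem for triangular arrays with bounded steps. We also use the following facts.

**(F1) Local limits [17].** Consider a sum of $k$ i.i.d. centered, bounded, nondegenerate steps. There is $D\ge1$ such that, for fixed $R$ and large $k$, the sum falls in any given interval of length $D$ inside $[-R\sqrt k,R\sqrt k]$ with probability at least $c_R/\sqrt k$. By the Berry–Esseen theorem, it falls in any interval of length $x\ge1$ with probability at most $Cx/\sqrt k$. The latter bound is uniform over uniformly bounded steps with variance bounded below.

**(F2) Ordered walks** ([12, Theorems 1 and 3]; [13] for $r=2$). Start $r\ge2$ independent copies of such a walk at $1,\dots,r$. The probability that they stay strictly ordered for $k$ steps is asymptotic to $Ck^{-r(r-1)/4}$, with $C>0$. Given this event, their positions divided by $\sqrt k$ converge to a law with positive density on $\{y_1<\dots<y_r\}$.

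**(F3) Confinement.** The lowest Dirichlet eigenvalue of $-\frac V2\nabla^2$ on $\{0<y_1<\dots<y_K<H\}$ is $\frac{\pi^2V}{2H^2}\sum_{i\le K}i^2$, with eigenfunction $\det[\sin(i\pi y_j/H)]$.

Let a Brownian motion have lowest eigenvalue $\mu$ on a bounded convex domain, and let $O$ be an open ball whose closure lies in the domain. The probability of staying in the domain until time $M$ and ending in $O$ is $e^{-(\mu+o(1))M}$ as $M\to\infty$, uniformly over starting points in $\bar O$.

**(F4) Smooth regions.** Let $\Gamma$ be smooth, and let $\mathcal K$ be a compact subset of $\{z:\sum_az(a)=0,\ \langle z,\ell\rangle>0\}$. Then $f^*+t\mathcal K\subset\Gamma$ for small $t>0$. Indeed, the interiors of $(\Gamma-f^*)/t$ increase to this open half-space as $t\downarrow0$.

The first lemma converts estimates of $Z_f$ into the solution of (1).

**Lemma 5.** *Let $\log N=o(\omega)$ and $\omega=o(N)$, and let $\Lambda$ be differentiable at $1$. Suppose that $\liminf\omega^{-1}\log Z\ge\Lambda(1)$. Suppose also that*
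$$\limsup\omega^{-1}\log Z_{f_n}(\lambda)\le\Lambda(\lambda)$$
*for all $\lambda>0$ and all $f_n\to f^*$ with $N\langle f_n,\ell\rangle=O(\omega)$. Then $T_N/\omega\to\bar t=-\Lambda'(1)$ in $P_{\rm out}$-probability, and $\omega^{-1}\log\beta\to\Lambda(1)+\bar t$. The test (5) attains this exponent as $\eta\downarrow0$.*

*Proof.* We have $E_{\rm out}e^{-tT_N}=Z_{f^*}(1+t)/Z$. Chernoff's bound with small $t$ of either sign gives $T_N/\omega\to\bar t$.

For any type $g$,
$$P_{\rm out}(\hat f=g)\le Z^{-1}e^{-NI(g\|f^*)}\min\big\{Z_g(1),\,e^{-N\langle g,\ell\rangle}\big\}.$$
Consider the types with $|N\langle g,\ell\rangle|\le(|\bar t|+1)\omega$ and $NI(g\|f^*)\ge\eta\omega$. If $NI(g\|f^*)>C\omega$ for a large constant $C$, the second term of the minimum gives the bound $e^{-\omega}$. The remaining types tend to $f^*$ uniformly, so the first term gives $e^{-\eta\omega+o(\omega)}$. There are only $e^{o(\omega)}$ types, so $NI(\hat f\|f^*)/\omega\to0$ in probability. Since
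$$NI(\hat f\|f_0)=NI^*+T_N+NI(\hat f\|f^*),$$
the set $B$ defined by (5) has $P_{\rm out}(B)\to1$.

For every $f$, the likelihood ratio $dP_f/dP_0$ is at most $e^{NI(\hat f\|f_0)}$. Hence $P_f(B)\le e^{(\bar t+\eta)\omega}Z$. Conversely, any feasible $B$ satisfies
$$P_*(B)=Z\,E_{\rm out}[e^{T_N};B]\ge(1-\epsilon-o(1))\,e^{(\bar t-\eta)\omega}Z .\qquad\blacksquare$$

The next two lemmas bound the cost of confinement from both sides.

**Lemma 6.** *Let $B_1,\dots,B_K$, with $K\ge3$, be independent Brownian motions of variance $V$ per unit time. Put $D_j=B_{j+1}-B_j$ and*
$$\Phi=\sum_{j<K}\int_0^M\Big(D_j(t)-\min_{[0,M]}D_j\Big)dt .$$
*For $w>0$, $\ \limsup_{M\to\infty}M^{-1}\log Ee^{-w\Phi}\le-(K-2)\kappa w^{2/3}$.*

*Proof.* Let $\mathcal S_t$ be the Feynman–Kac semigroup of $x+D$ on $\Omega=(0,\infty)^{K-1}$, killed at the boundary and with potential $w\sum_jx_j$. It is self-adjoint on $L^2(\Omega)$. Integrating over $x_j>-\min D_j$ gives
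$$Ee^{-w\Phi}=(wM)^{K-1}\int_\Omega\mathcal S_M1\,dx .$$
The case $M=1$ shows that $\psi_1=\mathcal S_11$ is integrable. It is also bounded, so it lies in $L^2$. For $M\ge2$ the last integral equals $(\psi_1,\mathcal S_{M-2}\psi_1)_{L^2}$. It remains to bound the bottom of the spectrum.

Write $x_j=y_{j+1}-y_j$. For $\psi\in C_c^\infty(\Omega)$, the quadratic form is
$$\int_\Omega\Big(\frac V2\sum_{i=1}^K(\partial_{y_i}\psi)^2+w(y_K-y_1)\psi^2\Big)dx .$$
Drop the terms $i=1$ and $i=K$. Set $y_1=0$, fix $y_K=H$, and apply (F3) to the $K-2$ inner variables. The form is at least $\|\psi\|_2^2$ times
$$\min_{H>0}\Big(\frac{\pi^2V(K-2)^3}{6H^2}+wH\Big)=(K-2)\kappa w^{2/3}.\qquad\blacksquare$$

Let $\nu=f^*\ell/V$. Its entries sum to zero, $\langle\nu,\ell\rangle=1$, and $I(f^*+\theta\nu\|f^*)\sim\theta^2/(2V)$ as $\theta\to0$.

**Lemma 7.** *Let $\Gamma$ be smooth and $r\to\infty$. Under $Q$, let the samples be independent with laws $g_k=f^*+\theta_k\nu$. Suppose that $\max_k|\theta_k|\to0$ and that the total variation of $\theta_k$ over $n$ consecutive indices tends to $0$ uniformly. Suppose also that, uniformly in $0\le k\le N-n$,*
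$$\sum_{i=k+1}^{k+n}\theta_i=n^{1/3}\big(d(k/N,k/n)+o(1)\big),$$
*where $d$ is positive and continuous on $[0,1]\times\mathbb T$. Then, for $\lambda\ge0$,*
$$-\log Z_{f^*}(\lambda)\le\lambda\sum_{k\le N}\theta_k+\sum_{k\le N}I(g_k\|f^*)+s\iint\frac{\pi^2V}{6d^2}+o(s). \tag{7}$$

*Proof.* Append independent samples of law $f^*$ so that the rows form complete groups of $K$. Extend $d$ by $d(1,\cdot)$. Let $\Xi_k=\sum_{i\le k}(\mathbf 1_{X_i}-g_i)$ be the centered count vector, and write
$$n^{-1/3}(\Xi_{jn+t}-\Xi_{jn})=U_j(t)\,\nu+U_j^\perp(t),\qquad\langle U_j^\perp,\ell\rangle=0,\qquad 0\le t\le n.$$
Under $f^*$, the increments of the two components are uncorrelated. On the time scale $n^{2/3}$, they therefore converge under $Q$ to independent Brownian motions, the first of variance $V$.

*The tube.* Split the columns into $\lfloor n^{1/3}/M\rfloor$ nearly equal pieces. A group of rows and a piece of columns form a box. There are $(1+o(1))s/(KM)$ boxes.

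Fix $0<\delta<\min d/10$. For each box, choose a multiple $e$ of $\delta$ such that $d-5\delta\le e\le d-3\delta$ throughout the box. Number its rows $1,\dots,K$, and require throughout the box that
$$0<\tfrac12e+U_1<\tfrac32e+U_2<\dots<(K-\tfrac12)e+U_K<Ke,\qquad |U_i^\perp|<R\quad(i\le K).$$
At its right end, require $(U_i,U_i^\perp)_{i\le K}$ to lie in the open ball $O$ of radius $\delta$ about the origin. Let $A'$ be the event that all these requirements hold.

*The tube lies in $A$.* For $k=jn+t$,
$$n^{-1/3}\langle\Xi_{k+n}-\Xi_k,\ell\rangle=U_j(n)+U_{j+1}(t)-U_j(t)\ge-\delta-\max(e,e'),$$
where $e$ and $e'$ belong to the boxes of the two rows. This holds both within a group and between adjacent groups. Every window therefore has type $f^*+n^{-2/3}z$, with $z$ bounded and $\langle z,\ell\rangle\ge\delta$. By (F4), $A'\subset A$ for large $n$.

*Its probability.* By (F3), the domain of a box has lowest eigenvalue
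$$\mu_e=\frac{\pi^2V}{2K^2e^2}\sum_{i\le K}i^2+O(K/R^2).$$
Only finitely many values of $e$ occur, the requirements are open, and $\bar O$ is compact. So Donsker's theorem and (F3) give each box conditional probability at least $\exp(-(\mu_e+\delta)M)$, from any starting point in $\bar O$, once $M$ and then $n$ are large. Given $\eta>0$, take $\delta$ small and $K,R$ large. Multiplying over the boxes gives
$$-\log Q(A')\le s\Big(\iint\frac{\pi^2V}{6d^2}+\eta\Big).$$

*Change of measure.* On $A'$ we have $T_N\le\sum_k\theta_k+(\delta+o(1))s$. Also,
$$\log\frac{dQ}{dP_*}=\sum_kI(g_k\|f^*)+\sum_k\Big\langle\Xi_k-\Xi_{k-1},\log\frac{g_k}{f^*}\Big\rangle .$$
On $A'$, summation by parts bounds the last sum by $o(n^{1/3})$ per row, hence by $o(s)$ in total. Since $\delta$ and $\eta$ can be arbitrarily small, (7) follows. $\blacksquare$

## Appendix B. Proofs of Theorems

### A. Proof of Theorem 1

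The minimizer is unique by strict convexity. It has full support because $\Gamma$ has an interior point. Perturbing $(g,h)$ while keeping $\alpha g+(1-\alpha)h$ fixed shows that
$$(r+1)\log(g/f_0)-r\log(h/f_0)\quad\text{is constant on }\mathcal A .$$
If $g=h$, this forces $g=h=f_0$, which is infeasible. Hence $g\ne h$, and the feasible pair $(f^*,f^*)$ is strictly suboptimal.

A given list of odd block types $g_j$ and even block types $h_j$ has $P_f$-probability at most
$$\exp\Big(-n\alpha_n\sum_jI(g_j\|f)-n(1-\alpha_n)\sum_jI(h_j\|f)\Big). \tag{8}$$
There are polynomially many lists. Take $f=f_0$. By (3) and strict convexity, every limit of lists compatible with $A$ has exponent at least $J(g,h;f_0)$. Equality holds only if all $g_j=g$ and all $h_j=h$.

For the matching lower bound, choose $(g',h')$ near $(g,h)$ with $\alpha g'+(1-\alpha)h'$ interior to $\Gamma$. Draw the odd blocks from $g'$ and the even blocks from $h'$. Every window has expected type $\alpha_ng'+(1-\alpha_n)h'$. By Hoeffding's inequality and a union bound, $A$ then has probability tending to one. A change of measure gives $P_0(A)\ge e^{-nJ(g',h';f_0)-o(n)}$. This proves the first limit and, by compactness, the convergence of the block types.

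For the test in Step 1, (8) and lower semicontinuity give an exponent of at least $\min_{f\in\Gamma}J(g,h;f)$ as $\eta\downarrow0$. This minimum is positive because $g\ne h$.

Conversely, let $f$ attain the minimum; it has full support. Under $P_{\rm out}$,
$$n^{-1}\log(dP_f/dP_0)\to J(g,h;f_0)-J(g,h;f)$$
in probability. Hence every feasible $B$ has $P_f(B)\ge e^{-nJ(g,h;f)-o(n)}$. $\blacksquare$

### B. Proof of Theorem 2

For $1\le j\le r$, put
$$U_j(t)=T_{(j-1)n+t}-T_{(j-1)n},\qquad z_j=U_j(n),\qquad \check U_j(t)=U_j(n-t)-z_j .$$
The event $A$ says that all $z_j\ge0$ and that $z_j+U_{j+1}(t)-U_j(t)\ge0$ for all $j<r$ and $t\le n$. At time $n-t$, the latter expression equals $z_{j+1}+\check U_{j+1}(t)-\check U_j(t)$.

*Upper bound.* Let $\gamma=r(r-1)/4$ and
$$\pi_k(x)=P_*\big(x+U_{j+1}(t)-U_j(t)>0\ \text{ for all }j<r,\ t\le k\big).$$
Take $x$ large and $l=\lceil x^2\rceil$. By (F2), walks with initial gaps $1$ stay ordered for $l$ steps and end with all gaps above $x$ with probability at least $cl^{-\gamma}$. Thus $\pi_k(1)\ge\pi_{k+l}(1)\ge cl^{-\gamma}\pi_k(x)$. It follows that $\pi_k(x)\le Cx^{2\gamma}k^{-\gamma}$ for all $x\ge1$.

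On $A\cap\{T_N<x\}$, every $z_j$ lies in $[0,x)$. For $k\le n/3$, the first $k$ columns and the last $k$ columns must then satisfy independent events, each of probability $\pi_k(x)$. Given these columns, the middle sum of each row must lie in an interval of length $x$. By (F1),
$$P_*(A,\ T_N<x)\le Cx^{r^2}k^{-2\gamma}n^{-r/2}. \tag{9}$$
Taking $k=\lfloor n/3\rfloor$ and summing against $e^{-x}$ gives $Z\le Cn^{-r^2/2}$.

*Lower bound.* Keep this $k$. By (F1), a walk of $n-2k$ steps ends in a given interval of length $D$ inside $[-3\sqrt k,3\sqrt k]$ with probability at least $c/\sqrt n$.

The probability that it does so and also leaves $[-R\sqrt k,R\sqrt k]$ is $O(R^{-2}n^{-1/2})$. Indeed, its first half or its reversed second half must move by at least $(R-3)\sqrt k$. Apply Kolmogorov's inequality to that half and (F1) to the other. Fix $R$ so that this probability is below $c/(2\sqrt n)$.

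Require the walks $j+U_j$ to stay strictly ordered for $k$ steps, with $|U_j(k)/\sqrt k-(2R+2)j|<1$ for all $j$. Require the same of the $\check U_j$. By (F2), this has probability at least $ck^{-2\gamma}$.

Next, require each middle walk to move by at most $R\sqrt k$ and to make $z_j\in[1,1+D]$. This has conditional probability at least $cn^{-r/2}$. Together these conditions imply $A$ and $T_N\le r(1+D)$. Hence $Z\asymp n^{-r^2/2}$. By (9), $T_N$ is also tight under $P_{\rm out}$.

*Testing.* Since $T_N\ge0$ on $A$, every feasible $B$ has $P_*(B)\ge(1-\epsilon)Z$.

The test in Step 2 is feasible for small $\eta$ and large $n$, by tightness and Hoeffding's inequality. If $\|f-f^*\|_1>2n^{-1/2+\eta}$, its error under $f$ is smaller than any power of $n$.

For the remaining $f$, take $k=\lfloor n^{1-3\eta}\rfloor$. On the $2rk$ outer samples, $\log(dP_f/dP_*)$ has terms $O(n^{-1/2+\eta})$ and mean $O(n^{-\eta})$. It therefore exceeds $1$ with $P_f$-probability at most $e^{-cn^\eta}$. The proof of (9) now gives $P_f(B)\le Ck^{-2\gamma}n^{-r/2}$, uniformly in $f$. Let $\eta\downarrow0$. $\blacksquare$

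### C. Proof of Theorem 3

Let $T^{\rm o}$ and $T^{\rm e}$ be the sums of the $Y_i$ over the odd and the even blocks. By (3), $T^{\rm o}/(r+1)+T^{\rm e}/r\ge0$ on $A$. Adding $r+\alpha_n$ times this quantity to $-T_N$ gives
$$-T_N\le-\frac{1-\alpha_n}{r+1}\,T^{\rm o}+\frac{\alpha_n}{r}\,T^{\rm e}\qquad\text{on }A.$$
On the right, the coefficients of the $Y_i$ are $O(1/r)$ and sum to zero. Their squares sum to $(1+o(1))\alpha(1-\alpha)n/r$. Expanding the log moment generating function gives
$$\log Z_{f_n}(\lambda)\le(\lambda^2+o(1))\,\omega\qquad\text{whenever }f_n\to f^*.$$

For the lower bound, apply Lemma 7 with $d=1$ and
$$\theta_k=n^{-2/3}+\begin{cases}-V(1-\alpha_n)/r&\text{on odd blocks,}\\ V\alpha_n/r&\text{on even blocks.}\end{cases}$$
Here $s=o(\omega)$, $\sum_k\theta_k\sim-2\omega$ and $\sum_kI(g_k\|f^*)\sim\omega$. Thus $\log Z\ge(1-o(1))\omega$. Lemma 5 with $\Lambda(\lambda)=\lambda^2$ completes the proof. $\blacksquare$

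### D. Proof of Theorem 4(c)

Write $\Delta(x)=x(1,\alpha)-x(0,0)$ and $\bar x(t)=\int_0^1x(y,t)\,dy$. Monotonicity in $y$, periodicity in $t$ and the Cauchy–Schwarz inequality give
$$\Delta(x)\ge\bar x(\alpha)-\bar x(0)\ge-\sqrt{\alpha(1-\alpha)}\,\|x_t\|_2 .$$
Minimizing over $\|x_t\|_2$ proves the lower bound. For the upper bound, take $x=dy+\phi(t)$, where $\phi'=-V\tau^{-2}(\mathbf 1_{[0,\alpha]}-\alpha)$ and $d$ is optimal in (4) for $w=1$.

Averaging only over the strips $y\le\delta$ and $y\ge1-\delta$ gives
$$\Delta(x)\ge\int_\delta^{1-\delta}\!\!\int_{\mathbb T}x_y-2\delta^{-1/2}\|x_t\|_2 .$$
By (4), $\Psi\ge(1-2\delta)\kappa-2V/(\delta\tau^2)$. This proves the limit. $\blacksquare$

### E. Proof of Theorem 4(a) and (b)

Let $\Psi_\lambda$ denote (6) with $\Delta(x)$ replaced by $\lambda\Delta(x)$. It is concave in $\lambda$. The substitution $x\mapsto\lambda^{-1/3}x$ gives
$$\Psi_\lambda=\lambda^{2/3}\,\Psi(\tau\lambda^{-2/3},\alpha). \tag{10}$$

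**Step 1: the lower bound on $Z$.** In case (a), take a $C^2$ profile $x$ and put
$$\theta_k=s\Big[x\Big(\frac kN,\frac kn\Big)-x\Big(\frac{k-1}N,\frac{k-1}n\Big)\Big]=\tau_nn^{-1/3}x_t+O(n^{-2/3}).$$
Lemma 7 applies with $d=x_y$. We have $\sum_k\theta_k=s(\Delta(x)+o(1))$ and $\sum_kI(g_k\|f^*)=s\iint\tau^2x_t^2/(2V)+o(s)$. Therefore
$$\liminf s^{-1}\log Z_{f^*}(\lambda)\ge-\Psi_\lambda. \tag{11}$$

Whenever $r\to\infty$, we may also take the constant sequence $\theta_k=dn^{-2/3}$. With $\lambda=1$ and the best $d$, this gives $\liminf s^{-1}\log Z\ge-\kappa$. With $\lambda=0$ and $d\to\infty$, it gives $\log P_*(A)=o(s)$.

**Step 2: multipliers from a finite problem.** Fix $\tau\in(0,\infty)$ and an integer $L\ge2$. For an array $u_{ij}$ with $0\le i<L$ and $j\in\mathbb Z/L^2\mathbb Z$, put
$$v_{ij}=L^2(u_{i,j+1}-u_{ij}),\qquad d_{ij}=L(u_{i+1,j}-u_{ij})\quad(i<L-1).$$
Let $\Delta_L(u)=u_{L-1}(\alpha)-u_{00}$, where $u_{L-1}(\cdot)$ interpolates the last row linearly between the points $j/L^2$. Consider
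$$\mathcal F_L(u)=L^{-3}\sum\frac{\tau^2v_{ij}^2}{2V}+L^{-3}\sum\frac{\pi^2V}{6d_{ij}^2}+\Delta_L(u),\qquad d_{ij}>0 .$$
We have $\Delta_L(u)\ge L^{-3}\sum d_{ij}-2\max|v_{ij}|$. So the sublevel sets are compact modulo constants, and a minimizer $\bar u$ exists.

Interpolate $\bar u$ bilinearly between the points $((i+\frac12)/L,\ j/L^2)$. Extend it to the two remaining end strips with $x_y=1$. Convexity of the integrand in (6) shows that $\mathcal F_L(\bar u)\ge\Psi-O(1/L)$.

Set $w_{ij}=\pi^2V/(3\bar d_{ij}^{\,3})$ and $p_{ij}=\tau^2\bar v_{ij}/V$. Stationarity at $\bar u$ says that, for every array $u$,
$$\Delta_L(u)=L^{-3}\sum w_{ij}d_{ij}-L^{-3}\sum p_{ij}v_{ij}. \tag{12}$$
Substituting $u=\bar u$ gives $\mathcal F_L(\bar u)=C_w^L-C_p^L$, where
$$C_w^L=L^{-3}\sum\kappa w_{ij}^{2/3},\qquad C_p^L=L^{-3}\sum\frac{Vp_{ij}^2}{2\tau^2}.$$
Taking $u_{ij}=i/L$ in (12) gives $L^{-3}\sum w_{ij}\le1$, so $C_w^L\le\kappa$ by Jensen's inequality. Hence $C_p^L$ is bounded too. Along a subsequence of $L$, the two converge to limits $C_w,C_p\ge0$ with
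$$C_w-C_p\ge\Psi(\tau,\alpha). \tag{13}$$

**Step 3: applying the multipliers to the data.** From now on, let $\tau_n\to\tau'\in(0,\infty]$ and $\alpha_n\to\alpha$. Expectations are taken under laws $f_n\to f^*$ with $\langle f_n,\ell\rangle=O(n^{-2/3})$.

Put $b=\lfloor(r-1)/L\rfloor$, $c=\lfloor n/L^2\rfloor$ and $t_j=\lfloor jn/L^2\rfloor$. For $0\le i<L$ and $0\le j\le L^2$, define
$$u_{ij}=\frac1{sbc}\sum_{\rho=0}^{b-1}\sum_{\gamma=0}^{c-1}T_{(ib+\rho)n+t_j+\gamma}.$$
The columns $j<L^2$ form a periodic array, to which (12) applies. Let $G$ be $s$ times the right side of (12), but with the last difference $v_{i,L^2-1}$ computed from $u_{i,L^2}$ in place of $u_{i0}$. We compare $G$ with $T_N$ on $A$.

First, each difference $u_{i,L^2}-u_{i0}$ is nonnegative, and
$$s\sum_i(u_{i,L^2}-u_{i0})=\frac1{bc}\sum_\gamma(T_{Lbn+\gamma}-T_\gamma)\le\frac{T_N+R_1}{b},$$
where $R_1=\max_{k\le n}|T_k|+\max_{k\le n}|T_N-T_{N-k}|$.

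Second, on $A$ we have $T_k\ge0$ when $k\equiv0\pmod n$, and $T_k\le T_N$ when $k\equiv N\pmod n$. Each index used in $u_{00}$ is within $3n/L^2$ of an index of the first kind. Each index used in $u_{L-1}(\alpha)$ is within $3n/L^2$ of an index of the second kind. Moving the indices gives
$$s\Delta_L(u)\le T_N+R_2,\qquad R_2=\sum_ka_kY_k,$$
with deterministic coefficients $a_k$. For fixed $\gamma$, the $b$ values of $\rho$ contribute disjoint stretches of samples, each with weight $1/b$. Hence $\sum a_k^2=O(n/(Lr))$ and $\sum|a_k|=O(n)$, with constants independent of $L$.

Combining the two comparisons, for some constant $C=C(L)$,
$$(1+C/r)\,T_N\ge G-R_2-CR_1/r\qquad\text{on }A. \tag{14}$$
For fixed $\lambda>0$, Hoeffding's lemma gives
$$\log Ee^{\lambda R_2}\le O\big(\lambda^2s/(L\tau_n^2)\big)+o(s),\qquad \log Ee^{\lambda R_1/r}=o(s). \tag{15}$$

**Step 4: independent boxes.** We claim that
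$$\limsup s^{-1}\log E[e^{-\lambda G};A]\le\lambda^2(\tau/\tau')^2C_p^L-\lambda^{2/3}C_w^L. \tag{16}$$
By telescoping, $G$ is the average over $(\rho,\gamma)$ of
$$G_{\rho\gamma}=\sum_{i,j}\frac{w_{ij}}{L^2c}\sum_{k\in\mathcal R_{ij}}W_k-\sum_{i,j}\frac{p_{ij}}{Lb}\sum_{k\in\mathcal R'_{ij}}Y_k,$$
where
$$\mathcal R_{ij}=\{(ib+\rho+l)n+t_j+t:\ 0\le l<b,\ 0\le t<c\},$$
$$\mathcal R'_{ij}=\{(ib+l)n+\gamma+t:\ 0\le l<b,\ t_j<t\le t_{j+1}\}.$$
By Jensen's inequality, it suffices to prove (16) for $G_{\rho\gamma}$, uniformly in $(\rho,\gamma)$. Note that $L^2c\sim n$ and $Lb\sim\tau_nn^{1/3}$.

Place index $k$ in row $\lfloor k/n\rfloor$ and column $k\bmod n$. The sets in each of the two families are disjoint. Each set has $(1+o(1))N/L^3$ elements and is a union of at most two rectangles. We can therefore cover all but $o(N)$ indices by disjoint boxes of $K$ rows and $\lfloor Mn^{2/3}\rfloor$ columns, so that both multipliers are constant on each box. Call these constants $w$ and $p$; either may be zero.

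On $A$ all $W_k\ge0$, so the following operations only increase $e^{-\lambda G_{\rho\gamma}}$:

- Discard the terms $W_k$ outside the boxes and in the last row of each box.
- In every other row of a box, subtract from $W_k$ its minimum over that row of the box.

Since $W_k-W_{k-1}=Y_{k+n}-Y_k$, the factor that remains for a box depends only on the samples in that box. Now drop the indicator of $A$. The factors are independent, and the uncovered $Y_k$ contribute $e^{o(s)}$.

By Donsker's theorem, with uniform integrability from Hoeffding's lemma, the expectation of a box factor tends to
$$E\exp\Big(-\lambda w\Phi+\frac{\lambda p}{\tau'}\sum_{i\le K}B_i(M)\Big)=\exp\Big(\frac{KM\lambda^2Vp^2}{2\tau'^2}\Big)\,Ee^{-\lambda w\Phi}.$$
Here we used that the sum of the $B_i$ is independent of their differences. Only finitely many pairs $(w,p)$ occur. Each $\mathcal R_{ij}$ and each $\mathcal R'_{ij}$ contains $(1+o(1))s/(L^3KM)$ boxes. Multiply the factors, let $M\to\infty$ using Lemma 6, and then let $K\to\infty$. This proves (16).

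**Step 5: conclusion.** Apply Hölder's inequality to (14), with an exponent close to $1$ on the factor that contains $G$, and use (15) and (16). Let $L\to\infty$ along the subsequence of Step 2, and then let the exponent tend to $1$. We obtain
$$\limsup s^{-1}\log Z_{f_n}(\lambda)\le\lambda^2(\tau/\tau')^2C_p-\lambda^{2/3}C_w. \tag{17}$$

In case (a), take $\tau'=\tau$ and $\Lambda(\lambda)=\lambda^2C_p-\lambda^{2/3}C_w$. By (11) and (17), $\Psi_\lambda\ge-\Lambda(\lambda)$ for all $\lambda>0$. By (13), equality holds at $\lambda=1$.

A concave function that is touched from below by a differentiable function is differentiable at the point of contact. By (10), $\Psi$ is therefore differentiable in $\tau$, and
$$\Lambda(1)=-\Psi,\qquad -\Lambda'(1)=\tfrac23(\Psi-\tau\,\partial_\tau\Psi).$$
Together with Lemma 5, this gives all the limits in (a).

The separation exponent equals $C_w/3+C_p$. If it were zero, the concave function $\Psi_\lambda$ would be nonnegative and would vanish at $\lambda=1$, so it would vanish identically. By (10), this contradicts the limit in (c).

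In case (b), pass to a subsequence along which $\alpha_n$ converges, and put $\tau'=\infty$. For every finite $\tau$, (13) shows that the right side of (17) is at most $-\lambda^{2/3}\Psi(\tau,\alpha)$. Letting $\tau\to\infty$ gives the bound $-\kappa\lambda^{2/3}$. Step 1 supplies the matching lower bound at $\lambda=1$. Lemma 5 with $\Lambda(\lambda)=-\kappa\lambda^{2/3}$ completes the proof. $\blacksquare$

## References

[1] D. Sargun and C. E. Koksal, "Separating an outlier from a change," arXiv:1905.12915.

[2] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, 1984.

[3] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[4] A. Chakrabarty and G. Samorodnitsky, "Clustering of large deviations in moving average processes: the short memory regime," arXiv:2208.04582.

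[5] R. J. Adler, E. Moldavskaya and G. Samorodnitsky, "On the existence of paths between points in high level excursion sets of Gaussian random fields," *Ann. Probab.*, vol. 42, 2014.

[6] L. A. Shepp, "First passage time for a particular Gaussian process," *Ann. Math. Statist.*, vol. 42, 1971.

[7] J. I. Naus, "Probabilities for a generalized birthday problem," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[8] J. Noonan and A. Zhigljavsky, "Approximating Shepp's constants for the Slepian process," arXiv:1812.11101.

[9] T.-Y. Wu, A. Tandon, L. R. Varshney and M. Motani, "Skip-sliding window codes," arXiv:1711.09494.

[10] A. Matytsin, "On the large-N limit of the Itzykson–Zuber integral," *Nucl. Phys. B*, vol. 411, 1994.

[11] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.*, vol. 188, 2002.

[12] D. Denisov and V. Wachtel, "Conditional limit theorems for ordered random walks," *Electron. J. Probab.*, vol. 15, 2010; arXiv:0907.2854.

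[13] D. Denisov and V. Wachtel, "Random walks in cones," *Ann. Probab.*, vol. 43, 2015.

[14] A. A. Mogul'skii, "Small deviations in a space of trajectories," *Theory Probab. Appl.*, vol. 19, 1974.

[15] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[17] C. Stone, "On local and ratio limit theorems," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1967.
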